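# Rank-Based Norms and the Square Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every source norm on matrices generates a nondecreasing sequence of dual $r$-rank norms. For the Frobenius norm, the $r$-th term is at most $\sqrt{r/s}$ times the $s$-th term when $s\le r$. We ask for which entrywise $\ell_p$ source norms this square root law persists, up to a constant independent of the ranks and of the size of the matrices. For $s=1$, it is classical that it holds for every $p$. We prove that it holds for all $s$ if and only if $p=1$ or $2\le p<\infty$. When $1<p<2$, multiplying the rank by a power of two $K$ can multiply the norm by $(1-o(1))K^{1/p}$. For the supremum norm, the factor can be of order $K/\log^2K$. The counterexamples come from two families of real mutually unbiased bases.

## 1 Introduction

Barbier, Chancelier, De Lara and Paravy [3] attach a sequence of generalized dual $r$-rank norms to any source norm on matrices, and show that this sequence determines the Capra-conjugate of the rank function. For unitarily invariant source norms, the sequence can be read off the singular values [3, 8]. The entrywise $\ell_p$-norms with $p\ne2$ are singled out in [3] as cases where no formula was found.

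In this paper, we ask how fast the sequence can grow in these cases. For the Frobenius norm, raising the rank from $s$ to $r$ gains at most a factor $\sqrt{r/s}$. Is the same true for the other $\ell_p$-norms, up to a constant? For $p=\infty$, this amounts to the following question: *is every matrix of rank $r$ with entries in $[-1,1]$ an average of matrices of rank at most $s$ with entries $O(\sqrt{r/s})$?*

Earlier results point to a positive answer. The case $s=1$ holds for all $p$, by Grothendieck's inequality and the theory of summing operators [11, 16]. The comparisons of $\ell_p^r$-valued vectors with scalars in [6, 14] also concern $s=1$, and the rank-constrained Grothendieck inequalities of [4] concern Euclidean vectors. For general $s$, random projections (see [2]) give the bound up to a factor logarithmic in the size of the matrix. In the opposite direction, Gluskin [7] and Szarek [15] built normed spaces with no well-bounded projections of proportional rank. These do not answer our question, because the matrices being averaged need not be related to the row or column space of the given matrix.

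We show that the answer is negative for $1<p<2$ and for $p=\infty$, by a power of $r/s$. For $1<p<2$, the counterexample is an explicit matrix with entries $0,\pm1$, whose dual rank norms we compute asymptotically.

Sect. 2 defines the growth constants and treats the exponents for which the law holds. Sect. 3 studies two families of bases. Sect. 4 turns them into counterexamples and states the resulting characterization (Theorem 11).

## 2 Growth of rank-based norms

After setting up notation in §2.1, we formulate the square root law in §2.2. We prove it for $p=1$ and $2\le p<\infty$ in §2.3.

### 2.1 Notation

Matrices are real. We write $|M|_p$ for the entrywise $\ell_p$-norm of a matrix or vector, $p'$ for the conjugate exponent, and $\|M\|_{\rm op}$ for the largest singular value. In a Euclidean space, $\langle\cdot,\cdot\rangle$ is the scalar product and $|\cdot|$ the norm. The letters $C,c$ denote positive absolute constants, which may change from line to line.

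The generalized dual $r$-rank norm [3] generated by $|\cdot|_p$ is
$$\|N\|_{p,(r),\star}=\max\{\operatorname{Tr}(MN^{\mathrm T}) : |M|_p\le1,\ \operatorname{rk}M\le r\}.$$

We will twice use that nonnegative numbers $a_j$ satisfy
$$\sum_j a_j\le\max_j a_j+\Big(\sum_{j\ne j'}a_ja_{j'}\Big)^{1/2}.\tag{1}$$
Indeed, with $e=\sum_ja_j-\max_ja_j$, the double sum is at least $\sum_ja_je\ge e^2$.

### 2.2 Definition of the growth constants

**Definition 1.** For integers $1\le s\le r$, the *growth constant* is
$$\Gamma_p(r,s)=\sup_{N\neq0}\frac{\|N\|_{p,(r),\star}}{\|N\|_{p,(s),\star}},$$
where $N$ ranges over matrices of all sizes. The $\ell_p$-norm obeys the *square root law* if $\Gamma_p(r,s)/\sqrt{r/s}$ is bounded over all $s\le r$.

By duality, $\Gamma_p(r,s)$ is the least $\Gamma$ such that every $M$ of rank at most $r$ is a convex combination of matrices of rank at most $s$ and norm at most $\Gamma|M|_p$. The singular value formula in [3] gives $\Gamma_2(r,s)=\sqrt{r/s}$.

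All our lower bounds start from the following observation.

**Lemma 2.** *Let $x_i,y_j\in\mathbb R^r$ and let $\operatorname{rk}M\le s\le r$. There is an orthogonal projection $\Pi$ of rank $s$ such that $\sum_{i,j}M_{ij}\langle x_i,y_j\rangle=\sum_{i,j}M_{ij}\langle x_i,\Pi y_j\rangle$.*

*Proof.* As $j$ varies, the vectors $\sum_iM_{ij}x_i$ span a space of dimension at most $s$. Take any $\Pi$ of rank $s$ whose range contains them. ∎

### 2.3 The case of $p=1$ and $2\le p<\infty$

Here standard tools suffice: Lewis's lemma and Maurey's sampling method.

**Proposition 3.** *We have $\Gamma_1(r,s)=1$ and, for $2\le p<\infty$,*
$$\sqrt{\frac{r}{(p-1)s}}\le\Gamma_p(r,s)\le1+(p-1)\sqrt{\frac{2r}{s}}.$$

*Proof.* The extreme points of the $\ell_1$ ball have rank one, which settles $p=1$.

Let $2\le p<\infty$ and let $M$ have rank $k\le r$. By Lewis's lemma [10], applied to the column space, we can write $M_{ij}=\langle a_i,b_j\rangle$ in $\mathbb R^k$ with $\sum_i|a_i|^{p-2}a_ia_i^{\mathrm T}=I$. Then $\sum_i|a_i|^p=k$, and Hölder's inequality gives
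$$|b_j|^2=\sum_i|a_i|^{p-2}M_{ij}^2\le k^{1-2/p}\Big(\sum_i|M_{ij}|^p\Big)^{2/p}.$$
Hence $\sum_{i,j}|a_i|^p|b_j|^p\le r^{p/2}|M|_p^p$.

Take independent standard Gaussian vectors $g_1,\dots,g_s$ and set $M'_{ij}=\frac1s\sum_l\langle a_i,g_l\rangle\langle g_l,b_j\rangle$. This matrix has rank at most $s$ and mean $M$, and $M'_{ij}$ has variance at most $2|a_i|^2|b_j|^2/s$. The $L^p$-norm of a Gaussian polynomial of degree two is at most $p-1$ times its $L^2$-norm [9]. So $\mathbb E|M'-M|_p\le(p-1)\sqrt{2r/s}\,|M|_p$, and the upper bound follows.

For the lower bound, take $N_{xy}=\langle x,y\rangle$ with $x,y$ uniform in $\{\pm1\}^r$. If $\operatorname{rk}M\le s$, Lemma 2 and the Cauchy–Schwarz inequality give $\mathbb E\,M_{xy}N_{xy}\le\sqrt s\,\|M\|_{L^p}$. On the other hand, $N$ has rank $r$, $\mathbb EN_{xy}^2=r$, and $\|N\|_{L^p}\le\sqrt{(p-1)r}$ by Khintchine's inequality. ∎

## 3 Two families of mutually unbiased bases

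In §3.1, we describe the bases. In §3.2, we prove the estimate on orthogonal projections on which both counterexamples rest.

From now on, $q$ is a power of two, and
$$r=q^2,\qquad R=q^2(q+1),\qquad D=q(q+1),\qquad\varepsilon=q^{-1/8}.$$
Whenever a statement contains a constant $C$, we may assume in its proof that $q$ is large.

### 3.1 Background on the bases

Let $\mathbb F$ be the field with $q$ elements, let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character, and let $V=\mathbb R^{\mathbb F^2}\simeq\mathbb R^r$. We define two sets of $R$ unit vectors, each a union of $q+1$ orthonormal bases of $V$.

- The set $X$ consists of the canonical basis $X_\infty$ and, for each $a\in\mathbb F$, of the basis $X_a$ of the functions $t\mapsto q^{-1}\chi(at_1t_2+u_1t_1+u_2t_2)$, with $u\in\mathbb F^2$.
- Fix a parametrization $\lambda\mapsto t+\lambda e$ of each affine line of $\mathbb F^2$. For each line and each $w\in\mathbb F$, the set $Y$ contains the function equal to $q^{-1/2}\chi(w\lambda)$ at $t+\lambda e$ and to zero off the line. Each of the $q+1$ directions gives one basis.

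These bases are not new. They are instances of the construction in [5], the family $Y$ is of the type studied in [17], and for $q=2$ one obtains the 24 vectors of Peres [12].

Two vectors from different bases of the same family have scalar product $\pm1/q$. For $X$, this is because $\sum_t\chi(at_1t_2+u_1t_1+u_2t_2)=\pm q$ when $a\ne0$. For $Y$, it is because nonparallel lines meet in one point. Across the two families,
$$\langle x,y\rangle\in\{0,\pm q^{-1/2}\},\qquad x\in X,\ y\in Y.$$
This is clear for $x\in X_\infty$. Any other $x$ restricts to each line as $\pm q^{-1}\chi(c_1\lambda+c_2\lambda^2)$, which is a multiple of a character since squaring is additive in $\mathbb F$.

We write $x\sim y$ when $\langle x,y\rangle\ne0$, and denote by $\Sigma$ the $0/1$ matrix of this relation. By Parseval's identity, each vector has $q$ neighbours in each basis of the other family, hence $D$ neighbours in all. For $\theta\in V$, we set $\theta_z=\langle z,\theta\rangle$.

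**Lemma 4.** *The following statements hold, and remain true with $X$ and $Y$ exchanged.*

(a) *$\sum_{x\in X}x^{\otimes4}=\sum_{y\in Y}y^{\otimes4}$.*

(b) *Two distinct elements of $Y$ have at most $q+1$ common neighbours. For nonnegative vectors $f,g$, we have $f^{\mathrm T}\Sigma g\le q^{-1}|f|_1|g|_1+q|f|_2|g|_2$.*

(c) *Every symmetric operator $T$ on $V$ satisfies $\sum_{y\in Y}(\langle y,Ty\rangle-\operatorname{Tr}T/r)^2\le\operatorname{Tr}T^2$.*

(d) *Let $|\theta|\le1$, $\tau\ge\sqrt{2/q}$ and $B=\{x\in X:|\theta_x|>\tau\}$. The Gram matrix of $B$ has operator norm at most $2$. Consequently $\sum_B\theta_x^2\le2$, $\sum_B|\theta_x|\le2/\tau$ and $\#B\le2/\tau^2$.*

*Proof.* (a) The sums of $\langle z,z'\rangle^4$ over $X\times X$, over $Y\times Y$ and over $X\times Y$ all equal $R(1+1/q)$. So the difference of the two tensors has norm zero.

(b) By (a), the number of common neighbours of $y\ne y'$ is
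$$q^2\sum_{x\in X}\langle x,y\rangle^2\langle x,y'\rangle^2=q^2\sum_{z\in Y}\langle z,y\rangle^2\langle z,y'\rangle^2.$$
This equals $q$ if $y,y'$ lie in the same basis, and $q+1$ otherwise. Thus $\Sigma^{\mathrm T}\Sigma=q^2I+(q+1)J-J_0$, where $J$ is the all-ones matrix and $J_0$ is block diagonal with all-ones blocks. As $J_0$ is positive semidefinite and $\Sigma$ is regular of density $1/q$, we get $\|\Sigma-J/q\|_{\rm op}\le q$. The claimed inequality follows, as in the expander mixing lemma [1].

(c) For each basis, consider the space of traceless operators that are diagonal in it. Since all scalar products between different bases have the same square, these $q+1$ spaces are mutually orthogonal. The claim is Bessel's inequality for them.

(d) Let $n=\#B$. The Gram matrix has norm at most $1+n/q$. Hence $2n/q\le\sum_B\theta_x^2\le1+n/q$, so $n\le q$. ∎

### 3.2 Orthogonal projections between the two families

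We first show that a large fourth moment forces correlation with a single vector of $X\cup Y$.

**Proposition 5.** *Let $\theta\in V$ and $\mu=\max_{z\in X\cup Y}|\theta_z|$. Then*
$$\sum_{x\in X}\theta_x^4\le4q^{-1/2}|\theta|^4+6\mu^2|\theta|^2.$$

*Proof.* We may take $|\theta|=1$. By Lemma 4(a), we can define
$$S=\sum_x\theta_x^4=\sum_y\theta_y^4,\qquad w=\sum_x\theta_x^3x=\sum_y\theta_y^3y,$$
and $S=\langle w,\theta\rangle\le|w|$. We split the two expansions as $w=u_X+v_X=u_Y+v_Y$, where $u_X,u_Y$ collect the terms with $|\theta_z|>\sqrt{2/q}$. By Lemma 4(d), $|u_X|$ and $|u_Y|$ are at most $2\mu^2$.

Let $f,g$ be the absolute values of the coefficients of $v_X,v_Y$. Then $|f|_2^2\le2S/q$ and $|f|_1^2\le(\sum_x\theta_x^2)(\sum_x\theta_x^4)=(q+1)S$, and likewise for $g$. Lemma 4(b) gives
$$|\langle v_X,v_Y\rangle|\le q^{-1/2}f^{\mathrm T}\Sigma g\le4q^{-1/2}S\le4q^{-1/2}|w|.$$
Expanding $\langle v_X,v_Y\rangle=\langle w-u_X,w-u_Y\rangle$, we obtain $|w|^2\le4(q^{-1/2}+\mu^2)|w|+4\mu^4$. Therefore $|w|\le4q^{-1/2}+6\mu^2$. ∎

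For matrices $G,H$ indexed by $X\times Y$, and for a row or column $f$, we use the normalizations
$$(G,H)=\frac{\operatorname{Tr}(GH^{\mathrm T})}{RD},\qquad\|G\|_t=\frac{|G|_t}{(RD)^{1/t}},\qquad\|f\|_t=\frac{|f|_t}{D^{1/t}}.$$
Thus $\|G\|_t^t$ is the mean of $\|f\|_t^t$ over the rows, and also over the columns. For an operator $T$ on $V$, we set
$$N_T(x,y)=\sqrt q\,\langle x,Ty\rangle,\qquad N=N_I.$$
The matrix $N$ has rank $r$ and entries $0,\pm1$. For every $t$, it satisfies $\|N\|_t=1$, as do all its rows and columns. The column $y$ of $N_T$ has $\|\cdot\|_2$-norm $|Ty|$, and $(N_T,N_{T'})=\operatorname{Tr}(T^{\mathrm T}T')/r$.

If $\Pi$ is an orthogonal projection of rank $s$, then $\|N_\Pi\|_2=\sqrt{s/r}$. We now show that the entries of $N_\Pi$ are nevertheless bounded by $s/r$, up to a small error.

**Proposition 6.** *Let $\Pi$ be an orthogonal projection of rank $s$, and let $\kappa=s/r$. Write $N_\Pi=A+\Delta$, where $A$ is obtained by clipping the entries of $N_\Pi$ to $[-\kappa-4\varepsilon,\kappa+4\varepsilon]$. Then $\|\Delta\|_2\le C\varepsilon$.*

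*Proof.* First, we consider one vector $\theta$ with $|\theta|\le1$, we set $\mu=\max_{y\in Y}|\theta_y|$, and we show that
$$\frac1D\sum_{x\in X}\big(\sqrt q\,|\theta_x|-\mu-3\varepsilon\big)_+^2\le C\varepsilon^2.\tag{2}$$
Let $\tau=q^{-1/4}$, and let $B_X\subset X$ and $B_Y\subset Y$ be the sets where $|\theta_z|>\tau$. We decompose
$$\theta=\xi+\eta+\zeta,\qquad\xi=\sum_{x\in B_X}\theta_xx,\qquad\eta=\sum_{y\in B_Y}\theta_yy.$$
Lemma 4(d) gives $|\xi|,|\eta|\le2$, so $|\zeta|\le5$. Distinct elements of $X\cup Y$ have scalar product at most $q^{-1/2}$ in modulus. Hence $|\zeta_z|\le\tau+q^{-1/2}\cdot4/\tau=5\tau$ for every $z\in X\cup Y$, and Proposition 5 yields $\sum_x\zeta_x^4\le C\varepsilon^4$.

For $x\notin B_X$, we have
$$\begin{aligned}
\sqrt q\,|\xi_x|&\le q^{-1/2}\cdot2/\tau\le2\varepsilon&&\text{(by Lemma 4(d))},\\
\sqrt q\,|\eta_x|&\le\mu+e_x&&\text{(by (1))},\\
\sqrt q\,|\zeta_x|&\le\varepsilon+q\zeta_x^2/\varepsilon,
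\end{aligned}$$
where $e_x^2$ is the sum of $|\theta_y\theta_{y'}|$ over ordered pairs of distinct neighbours of $x$ in $B_Y$. By Lemma 4(b) and (d),
$$\frac1D\sum_xe_x^2\le\frac{q+1}{D}\cdot\frac4{\tau^2}=4\varepsilon^4.$$
Also $D^{-1}\sum_xq^2\zeta_x^4/\varepsilon^2\le C\varepsilon^2$. Finally, the terms $x\in B_X$ contribute at most $2q/D\le2/q$ to (2). This proves (2).

Second, we apply (2) to the vectors $\theta=\Pi y$. Call $y\in Y$ *bad* if $|\langle y',\Pi y\rangle|>\kappa+\varepsilon$ for some $y'\in Y$. In that case, by the Cauchy–Schwarz inequality, $y$ or $y'$ belongs to
$$Y_0=\{z\in Y:|\Pi z|^2>\kappa+\varepsilon\}.$$
Lemma 4(c) gives $\#Y_0\le q^2/\varepsilon^2$. By Lemma 4(d) applied to $\Pi y'$, each $y'\in Y_0$ accounts for at most $2/\varepsilon^2$ bad vectors. So there are at most $3q^2/\varepsilon^4\le3\varepsilon^4R$ bad vectors.

A bad column of $\Delta$ has $\|\cdot\|_2$-norm at most $1$. By (2), every other column has norm at most $C\varepsilon$. Averaging the squares over the columns gives the result. ∎

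## 4 Failure of the square root law

We treat $1<p<2$ in §4.1 and $p=\infty$ in §4.2. We collect the results in §4.3.

### 4.1 The case $1<p<2$

**Proposition 7.** *For $1<p<2$ and $1\le s\le r$, the matrix $N$ satisfies*
$$\frac{\|N\|_{p,(s),\star}}{\|N\|_{p,(r),\star}}\le\Big(\frac sr\Big)^{1/p}+Cr^{-1/(8p'^2)}.$$
*If $s$ is a power of two, the left-hand side is at least $(s/r)^{1/p}$.*

Proposition 6 controls $\Delta$ only in $\|\cdot\|_2$, whereas Hölder's inequality calls for $\|\cdot\|_{p'}$. To bridge this gap, we remove the largest entries of a competitor $M$ and then restore its rank by sampling.

*Proof.* Let $\kappa=s/r$. Since $N$ has rank $r$ and $(N,N)=\|N\|_p=\|N\|_{p'}=1$, the ratio is the maximum of $(M,N)$ over matrices with $\|M\|_p\le1$ and $\operatorname{rk}M\le s$. We fix such an $M$ and set $L=\lfloor q^{1/(4p')}\rfloor$.

First, we record a projection estimate. Let $P$ be the orthogonal projection of $\mathbb R^X$ onto $\{(\theta_x)_x:\theta\in V\}$, and let $P'$ be its analogue for $Y$. Thus $P(x,x')=\langle x,x'\rangle/(q+1)$ and $PN_TP'=N_T$.

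The vectors of $\|\cdot\|_2$-norm one in the range of $P'$ are the $(\sqrt q\,\theta_y)_y$ with $|\theta|=1$. By Lemma 4(d), the entries of such a vector that exceed $\sqrt2$ in modulus have $\|\cdot\|_2$-norm at most $\sqrt{2/q}$. The remaining entries have $\|\cdot\|_{p'}$-norm at most $\sqrt2$. By duality, $\|P'f\|_2\le\sqrt2\,\|f\|_p+\sqrt{2/q}\,\|f\|_2$. So, if all rows of a matrix $H$ have $\|\cdot\|_p$-norm at most $L$, then
$$\|HP'\|_2^2\le4L\|H\|_p^p+4\|H\|_2^2/q.\tag{3}$$

Second, we trim $M$. We set to zero the rows, and then the columns, whose $\|\cdot\|_p$-norm exceeds $L$. This does not raise the rank, and by Hölder's inequality it changes $(M,N)$ by at most $2L^{1-p}$. We keep the name $M$ for the result.

A *cell* is a set $X_a\times\{y\}$. Its *weight* is $\sigma=q^{-1}\sum_{x\in X_a}|M(x,y)|^p$, and it is *heavy* if $\sigma>L^6$. The mean weight is at most $1$ overall, and at most $L^2$ in each column. Hence at most a fraction $L^{-4}$ of the cells of any column are heavy.

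Let $G$ be $M$ with the heavy cells set to zero. Each cell contains $q$ nonzero entries of $N$, so a heavy cell contributes at most $q\sigma^{1/p}\le q\sigma L^{-6/p'}$ in modulus to $\operatorname{Tr}(MN^{\mathrm T})$. Moreover, $|G|_\infty^p\le qL^6$. Therefore
$$|(M-G,N)|\le L^{-6/p'},\qquad\|G\|_2^2\le(qL^6)^{1-2/p'}\le q/L.\tag{4}$$

Third, we find a matrix $M'$ of rank at most $s$ such that
$$\|P(G-M')P'\|_2\le6L^{-1/2}.\tag{5}$$
Let $W_a$ be the diagonal matrix equal to $q+1$ on $X_a$ and to $0$ elsewhere. Since $X_a$ is orthonormal, $W_aPW_a=W_a$. For a uniform index $a$ and any fixed matrix $H$, it follows that
$$\mathbb EW_a=I,\qquad\mathbb E\|PW_aH\|_2^2=\|H\|_2^2.\tag{6}$$
Draw $L^2$ independent uniform indices $a_i$, and let $W$ be the average of the $W_{a_i}$. Let $Z$ be the diagonal $0/1$ matrix marking the $y$ for which some cell $X_{a_i}\times\{y\}$ is heavy. Then
$$M'=WG(I-Z)=WM(I-Z)$$
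has rank at most $s$, and $G-M'=(I-W)G+WGZ$. By independence, (6), (3) and (4),
$$\mathbb E\|P(I-W)GP'\|_2^2\le L^{-2}\|GP'\|_2^2\le8/L.$$
Define $Z_i$ like $Z$, but omitting the $i$-th draw. As $G$ vanishes on heavy cells, $W_{a_i}GZ=W_{a_i}GZ_i$. The matrix $Z_i$ is independent of $a_i$ and marks each column with probability at most $L^{-2}$. By (6), (3) and (4) again,
$$\mathbb E\|PW_{a_i}GZP'\|_2^2=\mathbb E\|GZ_iP'\|_2^2\le8/L.$$
So the left-hand side of (5) has mean at most $2\sqrt{8/L}$, and some draw satisfies (5).

Fourth, we conclude. Lemma 2 provides a projection $\Pi$ of rank $s$ with $(M',N-N_\Pi)=0$. By (5),
$$(G,N-N_\Pi)=\big(P(G-M')P',N_{I-\Pi}\big)\le6L^{-1/2}.$$
Write $N_\Pi=A+\Delta_1+\Delta_2$ as in Proposition 6, where $\Delta_2$ is the part of $\Delta$ on the entries with $|N_\Pi|>\sqrt2$. We have
$$\begin{aligned}
(G,A)&\le\|A\|_{p'}\le(\kappa+4\varepsilon)^{1/p}&&\text{(as }|A|_\infty\le\kappa+4\varepsilon\text{ and }\|A\|_2^2\le\kappa),\\
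(G,\Delta_1)&\le\|\Delta_1\|_{p'}\le C\varepsilon^{2/p'}&&\text{(by Proposition 6, as }|\Delta_1|_\infty\le\sqrt2),\\
(G,\Delta_2)&\le\|G\|_2\sqrt{2/q}\le\sqrt{2/L}&&\text{(by Lemma 4(d) and (4))}.
\end{aligned}$$
Each of the errors $L^{1-p}$, $L^{-6/p'}$, $L^{-1/2}$, $\varepsilon^{1/p}$ and $\varepsilon^{2/p'}$ is at most $Cq^{-1/(4p'^2)}$. This proves the upper bound.

Finally, let $s$ be a power of two, and let $\Pi$ be multiplication by the indicator of an additive subgroup of $\mathbb F^2$ of order $s$. This indicator is an average of $1/\kappa$ characters, and multiplication by a character permutes $X$ up to signs. So $N_\Pi$ has at most $RD/\kappa$ nonzero entries, whence $\|N_\Pi\|_p\le\kappa^{1/2-1/p}\|N_\Pi\|_2=\kappa^{1-1/p}$. Since $N_\Pi$ has rank $s$ and $(N_\Pi,N)=\kappa$, the lower bound follows. ∎

### 4.2 The case of the supremum norm

We replace the rows and columns of $N$ by signed sums of $h=\lfloor\sqrt q\rfloor$ of them. As $N$ is sparse, the entries stay small. The next lemma is a form of Pisier's $K$-convexity inequality [13], and its proof follows his idea.

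**Lemma 8.** *Let $\Phi:\{\pm1\}^h\times\{\pm1\}^h\to[-1,1]$ have rank at most $s$, and let $H$ be an $h\times h$ matrix. For independent uniform $\alpha,\beta$,*
$$\big|\mathbb E\,\Phi(\alpha,\beta)\,\alpha^{\mathrm T}H\beta\big|\le C\log(2s)\,\|H\|_{\rm op}.$$

*Proof.* Let $\|H\|_{\rm op}=1$. For $|t|\le1/2$, let $g,g'$ be jointly Gaussian standard vectors with $\mathbb Eg_ig'_j=tH_{ij}$. The function $\varphi(t)=\mathbb E\,\Phi(\operatorname{sign}g,\operatorname{sign}g')$ takes values in $[-1,1]$.

Mehler's formula [9] states that $\mathbb E\,u(g)v(g')=\sum_kt^k\langle u^{(k)},H^{\otimes k}v^{(k)}\rangle$, where $u^{(k)}$ is the tensor of Hermite coefficients of degree $k$, normalized so that $\sum_k|u^{(k)}|^2=\mathbb Eu(g)^2$. We apply it to the singular value decomposition of $\Phi$ in $L^2$, whose singular values sum to at most $\sqrt s$. This gives
$$\varphi(t)=\sum_kc_kt^k,\qquad|c_k|\le\sqrt s,\qquad c_1=\frac2\pi\,\mathbb E\,\Phi(\alpha,\beta)\,\alpha^{\mathrm T}H\beta.$$
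The truncation of the series at degree $n=\lceil\log_2(2s)\rceil$ is bounded by $2$ on $[-1/2,1/2]$. Bernstein's inequality for polynomials then yields $|c_1|\le4n$. ∎

**Lemma 9.** *For large $q$, there are finite lists $\mathcal X$ of tuples $\mathbf x\in X^h$ and $\mathcal Y$ of tuples $\mathbf y\in Y^h$ with the following properties.*

(a) *For $i\ne i'$ and $\mathbf x$ uniform in $\mathcal X$, the law of $(x_i,x_{i'})$ is within $q^{-5}$ of the uniform law on $X^2$ in $\ell_1$ distance. The same holds for $\mathcal Y$.*

(b) *For all $\mathbf x\in\mathcal X$ and $\mathbf y\in\mathcal Y$, at most $C\log q$ pairs $(i,j)$ satisfy $x_i\sim y_j$.*

*Proof.* Draw $q^{20}$ independent uniform tuples for each list. Each distance in (a) has mean at most $Rq^{-10}\le2q^{-7}$. So (a) fails with probability at most $4/q$.

A given $y$ is adjacent to at least $50$ entries of a random $\mathbf x$ with probability at most $(h/q)^{50}\le q^{-25}$. Thus, with probability $1-o(1)$, this happens for no $y\in Y$ and no $\mathbf x\in\mathcal X$. Given such a list $\mathcal X$, each count in (b) is a sum of $h$ independent variables in $[0,50]$, with total mean $h^2/q\le1$. By Chernoff's bound, it exceeds $u$ with probability at most $2e^{-u/50}$. We take $u=2100\log q$ and sum over the $q^{40}$ pairs of tuples. ∎

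For a matrix $G$ indexed by $X\times Y$, we write $G[\mathbf x,\mathbf y]=(G(x_i,y_j))_{i,j\le h}$. We define $\widetilde N$, with rows indexed by $\mathcal X\times\{\pm1\}^h$ and columns by $\mathcal Y\times\{\pm1\}^h$, by
$$\widetilde N\big((\mathbf x,\alpha),(\mathbf y,\beta)\big)=\alpha^{\mathrm T}N[\mathbf x,\mathbf y]\beta=\sqrt q\,\Big\langle\sum_i\alpha_ix_i,\sum_j\beta_jy_j\Big\rangle.$$

**Proposition 10.** *For $1\le s\le r$,*
$$\frac{\|\widetilde N\|_{\infty,(s),\star}}{\|\widetilde N\|_{\infty,(r),\star}}\le C(\log r)^2\Big(\frac sr+r^{-1/16}\Big).$$

*Proof.* Here $\mathbb E$ is the average over rows and columns, and we divide both norms by the number of entries.

First, we bound the denominator. The matrix $\widetilde N$ has rank at most $r$. By Lemma 9, $|\widetilde N|_\infty\le C\log q$, and the mean square of its entries is at least $h^2(q^{-1}-2q^{-5})\ge1/2$. Testing $\widetilde N$ against itself shows that the denominator is at least $c/\log q$.

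Second, let $|M|_\infty\le1$ and $\operatorname{rk}M\le s$. By Lemma 2, the pairing of $M$ with $\widetilde N$ is unchanged when $N$ is replaced by some $N_\Pi=A+\Delta$ as in Proposition 6. In each block $(\mathbf x,\mathbf y)$, we apply Lemma 8 to $A$ and the Cauchy–Schwarz inequality to $\Delta$. The pairing is therefore at most
$$C\log(2s)\,\mathbb E\|A[\mathbf x,\mathbf y]\|_{\rm op}+(\mathbb EU_0)^{1/2},\qquad U_0=|\Delta[\mathbf x,\mathbf y]|_2^2.\tag{7}$$
Let $H=A[\mathbf x,\mathbf y]$, and set
$$U_1=\sum_i\sum_{j\ne j'}H_{ij}^2H_{ij'}^2,\qquad U_2=\sum_{i\ne i'}\Big(\sum_jH_{ij}H_{i'j}\Big)^2.$$
We bound the diagonal of $HH^{\mathrm T}$ by (1), and its off-diagonal part by the Frobenius norm. This gives
$$\|H\|_{\rm op}\le s/r+4\varepsilon+U_1^{1/4}+U_2^{1/4}.\tag{8}$$

Third, we estimate the means of $U_0,U_1,U_2$. Each is a sum of at most $q^2$ terms. Each term has modulus at most $q^2$ and involves at most two entries of $\mathbf x$ and two entries of $\mathbf y$. By Lemma 9(a), we may treat all the $x_i,y_j$ as independent and uniform, at the cost of an error $2/q$.

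With this law, $\mathbb EU_0=(h^2/q)\|\Delta\|_2^2\le C\varepsilon^2$. The mean square of the entries of $A$ along any row or column is at most $1/q$. So $U_1$, and likewise the terms $j=j'$ in the expansion of $U_2$, have total mean at most $h^3/q^2\le\varepsilon^4$.

The other terms of $U_2$ have total mean at most $(h\|A\|_{S_4}/R)^4$, where $\|\cdot\|_{S_4}$ is the Schatten $4$-norm. The matrix $N_\Pi$ has $s\le q^2$ nonzero singular values, all equal to $\sqrt q\,(q+1)$. Hence
$$\|A\|_{S_4}\le\|N_\Pi\|_{S_4}+|\Delta|_2\le R/q+C\varepsilon R/\sqrt q,$$
and $\mathbb EU_2\le C\varepsilon^4$.

By (7), (8) and Jensen's inequality, the numerator is at most $C\log(2s)(s/r+\varepsilon)$. Since $\varepsilon=r^{-1/16}$, the result follows. ∎

### 4.3 Characterization of the source norms that obey the law

**Theorem 11.** *The entrywise $\ell_p$-norm obeys the square root law if and only if $p=1$ or $2\le p<\infty$. More precisely, for every power of two $K\ge2$,*
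$$\limsup_{s\to\infty}\Gamma_p(Ks,s)\ge K^{1/p}\quad(1<p<2),\qquad\Gamma_\infty(K^{16},K^{15})\ge\frac{cK}{(\log K)^2}.$$

*Proof.* The positive cases are Proposition 3. The first inequality is Proposition 7 with $s=q^2/K$ and $q\to\infty$. The second is Proposition 10 with $q=K^8$ and $s=K^{15}$; small values of $K$ are covered by $\Gamma_\infty\ge1$. Both lower bounds, divided by $\sqrt K$, tend to infinity with $K$. ∎

## 5 Conclusion

For every entrywise $\ell_p$ source norm, the dual $r$-rank norm is at most of order $\sqrt r$ times the first one. For $1<p<2$ and $p=\infty$, Theorem 11 shows that the growth between two large ranks can be much faster. In particular, some matrices of rank $Ks$ with entries in $[-1,1]$ are averages of matrices of rank at most $s$ only if entries of size $cK/\log^2K$ are allowed.

By Proposition 7, the exponent $1/p$ is exact for our matrix $N$. We have not determined the largest exponent over all matrices, and we do not know whether $\Gamma_p(2s,s)$ is bounded in $s$ when $1<p<2$ or $p=\infty$.
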